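# The Exact Query Complexity of Finding Local Minima in the Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many membership queries are needed to find a local minimum of a boolean function below a given positive point. Beimel, Geller, and Kushilevitz placed the deterministic complexity between $\binom n2-1$ and $\binom n2+O(\log n)$. We compute it exactly for every $n$: it equals $\binom n2+\lambda(n)$ for an explicit function $\lambda(n)=\log^* n+O(1)$. For randomized algorithms, where a gap of order $n^{3/2}$ remained, the optimal expected number of queries is $n^2/4+3n/4-\ln n+c+o(1)$ for a constant $c$. Moreover, $(1/4-\varepsilon)n^2$ queries give only an exponentially small chance of success. We also show that decision trees of size $s\le n$ have complexity $\Theta(s^2+s\log n)$, so the quadratic lower bound holds already for trees of linear size. Finally, the quantum query complexity is $\Theta(n^{3/2})$.

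## 1. INTRODUCTION

Many algorithms in the exact learning model simplify a positive example before they use it. They view $\{0,1\}^n$ as a lattice and look below the example for a *local minimum* of the target $f$: a positive point that becomes negative when any one of its ones is changed to zero. For monotone $f$, a single pass over the coordinates suffices (Angluin [3]). For general $f$, one can use the following procedure of Bshouty [9], which asks $O(n^2)$ membership queries.

```
While some son of w is positive:
    Replace w by such a son.
Output w.
```

Beimel, Geller, and Kushilevitz [5] proved that $\Omega(n^2)$ queries are necessary, even with randomization. To our knowledge their bounds have remained the best available. The table compares them with ours.

| Setting | Bounds of [5] | This paper |
|---|---|---|
| Deterministic | between $\binom n2-1$ and $\binom n2+O(\log n)$ | exactly $\binom n2+\lambda(n)$ |
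| Randomized, expected cost | between $\frac{n^2}4-8n^{3/2}$ and $\frac{n^2}4+O(n)$ | $\frac{n^2}4+\frac{3n}4-\ln n+c+o(1)$ |
| Decision trees | $\Omega(n^2)$ for size $O(n^2)$ | $\Theta(s^2+s\log n)$ for size $s\le n$ |
| Quantum | not considered | $\Theta(n^{3/2})$ |

Our main result is the first row. The function $\lambda$ is unbounded and grows like the iterated logarithm, so neither of the earlier deterministic bounds is the true value. The second row reduces the uncertainty in the randomized complexity from $O(n^{3/2})$ to an additive constant. We also prove that $n^2/4$ is a sharp threshold for algorithms that may fail. The third row shows that linear size is necessary and sufficient for decision trees to force $\Omega(n^2)$ queries.

**Related Work.** We take several ingredients from [5]: functions supported on a path, the uniform distribution on such paths, a tree of disjoint branches that the algorithm must block, and the idea of leaving one son unqueried and repairing mistakes by binary search. The new ingredients are an adversary that also chooses the length of the path, a level-by-level charging argument with summable losses, and a hard family with linear-size trees.

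The same search problem is known in software testing as finding a 1-minimal failing input [14]. For monotone functions, the related problem of finding small certificates is studied in [6]. Hidden paths also underlie the lower bounds for local search of integer-valued functions [2, 1, 15] and for finding the end of a path in a graph [11]. The oracles in those problems differ from ours. Our quantum bound uses Aaronson's idea [1] of comparing paths that share an initial segment.

**Organization.** Section 2 fixes notation. Sections 3 and 4 treat deterministic and randomized algorithms. Section 5 deals with decision trees, and Section 6 with quantum algorithms. The threshold for the success probability is proved in Appendix A.

## 2. PRELIMINARIES

We identify a point of $\{0,1\}^n$ with a subset of $[n]=\{1,\dots,n\}$. *Level* $k$ consists of the sets of size $k$. A *son* of $w$ is obtained by deleting one element of $w$. A point $u$ is *positive* if $f(u)=1$, and it is a *local minimum* if it is positive and has no positive son. We write $2^w$ for the family of subsets of $w$, and $\log$ for the binary logarithm.

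An algorithm receives a positive point $u_0$ and a membership oracle for $f$, and must output a local minimum $u\subseteq u_0$. Let $D(n)$ be the optimal worst-case number of queries of a deterministic algorithm that works for all $f$. Let $R(n)$ be the optimal worst-case *expected* number of queries of a randomized algorithm that works for all $f$ and never errs.

A starting point of size $m$ gives an instance of dimension $m$. Such an instance embeds in dimension $n$ by adding a path of positive points from $[n]$ down to it. Hence the hardest starting point is $[n]$.

A *path* is a sequence of points, each a son of the preceding one. For a path $p$, let $f_p$ be the indicator function of its points. The only local minimum of $f_p$ is the last point of $p$. Define

$$\mathcal Q_{n,k}=\{f_p: p\text{ is a path from }[n]\text{ to level }k\},\qquad \mathcal Q_n=\bigcup_{k=0}^n\mathcal Q_{n,k}.$$

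The class $\mathcal P_n$ of [5] is $\mathcal Q_{n,2}$. Every function in $\mathcal Q_n$ has at most $n+1$ positive points. It therefore has a DNF with $O(n)$ terms and a decision tree of size $O(n^2)$, where *size* counts internal nodes.

We often use the following fact. A uniformly random path from a set $v$ of size $m$ down to level $k$ visits a given $x\subseteq v$ with $|x|\ge k$ with probability $1/\binom m{|x|}$.

## 3. THE EXACT BOUND FOR DETERMINISTIC ALGORITHMS

Define

$$a_0=0,\qquad a_{r+1}=a_r+2^{\binom{a_r}2+r},\qquad \lambda(n)=\min\{r: a_r\ge n\}.$$

The sequence $a_r$ begins $0,\ 1,\ 3,\ 35,\ 35+2^{598}$.

**THEOREM 3.1.** *For every $n\ge0$,*

$$D(n)=\binom n2+\lambda(n),$$

*and $\lambda(n)=\log^*n+O(1)$. The lower bound holds for every concept class containing $\mathcal Q_n$.*

Some enlargement of $\mathcal P_n$ is unavoidable here. For $\mathcal P_n$ itself, querying all but one point of level 2 solves the problem with $\binom n2-1$ queries.

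Write $d(n)=\binom n2+\lambda(n)$. The algorithm and the adversary both lead to the recurrence in the next lemma.

**LEMMA 3.1.** *For $n\ge1$,*

$$\lambda(n)=1+\min_{0\le k<n}\max\Big\{\lambda(k),\ \lceil\log(n-k)\rceil-\binom k2\Big\}.\tag{1}$$

*Moreover, $\lambda(n)=\log^*n+O(1)$.*

*Proof.* If $a_r<n\le a_{r+1}$, then the choice $k=a_r$ makes the maximum at most $r=\lambda(n)-1$. Conversely, suppose the maximum equals $s$ for some $k$. Then $k\le a_s$ and $n\le k+2^{\binom k2+s}\le a_{s+1}$, so $\lambda(n)\le s+1$. This proves (1).

For $r\ge2$ we have $2^{a_r}\le a_{r+1}\le 2^{a_r^2}$, and hence $a_{r+1}^3\le 2^{a_r^3}$. Thus $\log^*a_r=r+O(1)$, which gives the second assertion. ∎

### 3.1. The Algorithm

We use the descent of [5, footnote 4], but interrupt it at a suitable level and test the current point.

**LEMMA 3.2.** $D(n)\le d(n)$.

*Proof.* The case $n=0$ is trivial. Otherwise let $k$ attain the minimum in (1), and run the following procedure from $w_n=[n]$.

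1. For $i=n,\dots,k+1$, query sons of $w_i$ until one is positive or $i-1$ of them have been found negative. Let $w_{i-1}$ be the positive son in the first case, and the remaining son in the second.
2. Query $w_k$. If it is positive, continue recursively from $w_k$.
3. Otherwise, find by binary search an index $k<i\le n$ with $f(w_i)=1$ and $f(w_{i-1})=0$. Output $w_i$.

The binary search is possible because $f(w_n)=1$ and $f(w_k)=0$. Since $w_{i-1}$ is negative, it was chosen after all other sons of $w_i$ were found negative. So $w_i$ is a local minimum.

Step 1 costs at most $\binom n2-\binom k2$ queries. By induction and (1), the total is at most

$$\binom n2-\binom k2+1+\max\{d(k),\lceil\log(n-k)\rceil\}=d(n).\qquad∎$$

### 3.2. The Adversary's Strategy

**DEFINITION 3.1.** A family $Z\subseteq2^{[n]}$ is *passable* if some path from $[n]$ to level 2 avoids $Z$. A point $x\ne[n]$ is a *bottleneck* of a passable family $Z$ if every such path visits $x$.

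The adversary answers 0 until the algorithm queries a bottleneck of the family of known negative points. It then gives whichever answer costs the algorithm more. The answer 1 restarts the game below the bottleneck, and the answer 0 forces a binary search above it.

The next lemma bounds the cost of creating a bottleneck. It is a version of the tree argument of [5, Section 3.3] that counts only points outside the subcube in which the game may continue.

**LEMMA 3.3.** *If $x$ is a bottleneck of $Z$ and $|x|=k$, then $|Z\setminus2^x|\ge\binom n2-\binom k2$.*

*Proof.* Rename the elements so that the path $[n],[n-1],\dots,[2]$ avoids $Z$. Then $x=[k]$ with $2\le k<n$.

For $k<j\le n$ and $1\le i<j$, let $B_{ij}$ consist of the sets $I\cup\{j\}$, where $I$ runs over the cyclic intervals of $[j-1]$ that start at $i$ and have lengths $j-2,j-3,\dots,1$. The sequence $[n],\dots,[j]$ followed by $B_{ij}$ is a path to level 2. All its points contain $j$, so it misses $2^x$. It must therefore meet $Z$, and it can do so only in $B_{ij}$.

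The families $B_{ij}$ are pairwise disjoint. Indeed, a member determines $j$ as its largest element, and a nonempty proper cyclic interval determines its starting point. There are $\sum_{j=k+1}^n(j-1)=\binom n2-\binom k2$ such families. ∎

### 3.3. The Lower Bound Proof

The algorithm may query below a bottleneck before reaching it, so the induction must allow for earlier answers. Let $T_n(Z)$ be the deterministic complexity of finding the local minimum of a function in $\mathcal Q_n$ that is promised to vanish on $Z$.

**LEMMA 3.4.** *Let $n\ge2$ and let $Z$ be passable. Then $|Z|+T_n(Z)\ge d(n)$, except possibly when $n=|Z|=2$.*

*Proof.* First let $n=2$, so that $d(2)=3$ and $Z\subseteq\{\emptyset,\{1\},\{2\}\}$. The case $|Z|=3$ is trivial. If $|Z|=1$, then each of the three points outside $Z$ is a possible output, so $T_2(Z)\ge2$. If $Z$ is empty, answering the first query below $[2]$ by 0 leads to the preceding case.

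Now let $n\ge3$. Take an optimal algorithm that never queries $[n]$, a point of $Z$, or the same point twice. Answer 0 as long as the family of known negative points stays passable. The algorithm cannot halt during this period. The one-point and two-point initial segments of an avoiding path are both consistent with the answers, and they have different local minima.

Hence the algorithm eventually queries a bottleneck $x$ of the current family $Z'\supseteq Z$. Put $k=|x|$ and $Y=Z'\cap2^x$. Fix a path $p$ from $[n]$ to level 2 that avoids $Z'$. It passes through $x$, so $Y$ is passable in the cube $2^x$. By Lemma 3.3, $|Z|$ plus the number of queries so far is

$$|Z'|+1\ \ge\ \binom n2-\binom k2+|Y|+1.$$

Consider the two possible answers at $x$.

*The answer 0.* The $n-k$ initial segments of $p$ that end above $x$ remain consistent, and their local minima are distinct. At least $\lceil\log(n-k)\rceil$ further queries are needed in the worst case.

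*The answer 1.* The part of $p$ down to $x$ may be continued by any path from $x$ that avoids $Y$, including the one-point path. Queries outside $2^x$ do not distinguish these continuations. At least $T_k(Y)$ further queries are needed in the worst case.

Consequently,

$$|Z|+T_n(Z)\ge\binom n2-\binom k2+1+|Y|+\max\{T_k(Y),\lceil\log(n-k)\rceil\}.\tag{2}$$

Unless $k=|Y|=2$, induction gives $|Y|+T_k(Y)\ge d(k)$. Then the right side of (2) is at least $d(n)$, by (1).

If $k=|Y|=2$, the right side of (2) is at least $\binom n2+2+\lceil\log(n-2)\rceil$. For $n=3$ this equals $d(3)$. For $n\ge4$, taking $k=2$ in (1) gives

$$\lambda(n)\le\max\{3,\lceil\log(n-2)\rceil\}\le2+\lceil\log(n-2)\rceil,$$

and the claim follows again. ∎

Taking $Z$ empty proves the lower bound of Theorem 3.1 for $n\ge2$. For $n=1$ one query is clearly necessary, and $d(0)=0$. Together with Lemmas 3.1 and 3.2, this proves the theorem.

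## 4. THE BOUNDS FOR RANDOMIZED ALGORITHMS

Suppose exactly one of $m$ sons is positive. Scanning them in random order, and omitting the last query, identifies that son at expected cost

$$g(m)=\frac{m+1}2-\frac1m.$$

Let

$$h(n)=\sum_{m=1}^ng(m)=\frac{n(n+3)}4-\sum_{m=1}^n\frac1m.$$

**THEOREM 4.1.** *For every $n\ge3$,*

$$h(n)-637\le R(n)\le h(n)+\pi^2/3.$$

*The lower bound holds for every concept class containing $\mathcal Q_{n,3}$. Furthermore, there is a constant $c$ such that*

$$R(n)=\frac{n^2}4+\frac{3n}4-\ln n+c+o(1).$$

The hypothesis on the class is the same as in [5, Theorem A.1]. We have not optimized the constant 637, and we do not determine the value of $c$.

### 4.1. Lower Bound

The bound is trivial for $n<50$, so assume $n\ge50$. Choose a uniformly random path $v_n,\dots,v_3$, where $|v_i|=i$. By averaging over the algorithm's coins, it suffices to bound the expected cost of a deterministic decision tree that is correct on $\mathcal Q_{n,3}$. We may assume that it repeats no query and queries only levels $3,\dots,n-1$.

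Call a query $x$ *near* if $x\subset v_{|x|+1}$, and *far* otherwise. Let $N_j$ and $F_j$ count the near and far queries on level $j$, and let $F=\sum_jF_j$. For $50\le m\le n$, define the *charge* of level $m$ as

$$C_m=N_{m-1}+\frac12F_{m-2}+\frac{24}{(m-1)(m-2)}F.$$

Since $\sum_{m\ge50}24/((m-1)(m-2))=1/2$, the number of queries is at least $\sum_{m=50}^nC_m$.

**LEMMA 4.1.** *For $50\le m\le n$,* $\ \mathrm E\,C_m\ge g(m)-\dfrac{108}{m(m-1)}$.

*Proof.* Condition throughout on $v_n,\dots,v_m$. Follow the branch of the tree on which these points are answered 1 and all other points are answered 0. Let $x_1,\dots,x_L$ be the queries on this branch that are proper subsets of $v_m$. The other queries on the branch are answered correctly, whatever the rest of the path is.

Let $A_t$ be the event that none of $x_1,\dots,x_{t-1}$ lies on the path, and let $p_t=\Pr[A_t]$. On $A_t$, for $t\le L$, the algorithm asks $x_t$. On $A_{L+1}$ it reaches a fixed leaf, whose label must equal $v_3$. Therefore

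$$p_1=1,\qquad p_{L+1}\le\binom m3^{-1}\le\frac1m,\qquad 0\le p_t-p_{t+1}\le\binom m{|x_t|}^{-1}.$$

Define a potential by $\psi(p)=0$ for $p\le1/m$, and

$$\psi(p)=\int_{1/m}^p\lceil mu\rceil\,du\qquad\text{for }p\ge1/m.$$

Put $\Delta_t=\psi(p_t)-\psi(p_{t+1})$. Then $\sum_t\Delta_t=\psi(1)=g(m)$.

We compare $\Delta_t$ with the expected contribution of $x_t$ to $C_m$. Only indices with $p_t>1/m$ matter, since otherwise $\Delta_t=0$. The slope of $\psi$ on $[0,p_t]$ is at most $2mp_t$, so

$$\Delta_t\le2mp_t\Big/\binom m{|x_t|}.\tag{3}$$

*Case 1: $|x_t|=m-1$.* The query is near, so its expected contribution is at least $p_t$. On the other hand,

$$\Delta_t\le\int_{p_t-1/m}^{p_t}\lceil mu\rceil\,du=p_t.$$

*Case 2: $|x_t|=s$ with $3\le s\le m-3$.* By (3), $\Delta_t\le12p_t/((m-1)(m-2))$. The probability that $x_t\subset v_{s+1}$ is

$$\frac{m-s}{\binom m{s+1}}=\frac{s+1}{\binom ms}\le\frac{m-2}{\binom m3}=\frac6{m(m-1)}\le\frac{p_t}2.$$

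So with probability at least $p_t/2$ the query is asked and is far. Its expected contribution is at least $\Delta_t$.

*Case 3: $|x_t|=m-2$.* By (3), $\Delta_t\le4p_t/(m-1)$. The expected contribution is at least $q_t/2$, where

$$q_t=\Pr[A_t\text{ and }x_t\not\subset v_{m-1}].$$

This covers $\Delta_t$ unless $q_t<8p_t/(m-1)$, in which case we call $t$ *exceptional*. We always have $p_t\le q_t+2/m$. For an exceptional index this gives $p_t\le3/m$, and hence

$$q_t\le\frac{24}{m(m-1)},\qquad \Delta_t\le\frac{12}{m(m-1)}.\tag{4}$$

Suppose there are at least two exceptional indices, and let $t<t'$ be the first two. If both $x_t$ and $x_{t'}$ are contained in $v_{m-1}$, then $v_{m-1}=x_t\cup x_{t'}$. This has probability at most $1/m$. As $A_{t'}\subseteq A_t$, we obtain

$$p_{t'}\le\frac1m+q_t+q_{t'}\le\frac1m+\frac{48}{m(m-1)}\le\frac2m.$$

The slope of $\psi$ on $(1/m,2/m)$ is 2, so

$$\sum_{j\ge t'}\Delta_j=\psi(p_{t'})\le\frac{96}{m(m-1)}.\tag{5}$$

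Every $\Delta_j$ is covered by the contribution of $x_j$, except possibly at the first exceptional index and from the second exceptional index onward. By (4) and (5), these terms sum to at most $108/(m(m-1))$. ∎

Summing over $m$, the expected number of queries is at least

$$h(n)-h(49)-\frac{108}{49}\ \ge\ h(n)-637.$$

### 4.2. Upper Bound

For a general function, omitting the last query is risky: the remaining son may be negative and still have a long positive path below it. We control this risk by querying that son with a small probability.

Consider a relaxed task in which the starting point $w$ need not be positive. The algorithm must either output a local minimum contained in $w$, or correctly report that $f(w)=0$. Let $U(m)$ be the optimal worst-case expected cost of this task when $|w|=m$. Clearly $R(m)\le U(m)$ and $U(1)\le2$.

**LEMMA 4.2.** *Let $m\ge2$ and $b\ge\max\{U(m-1),\ m(m-1)/4+3/2\}$. Then*

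$$U(m)\le b+g(m)+2/m^2.$$

*Proof.* A *call* means running an optimal algorithm for the relaxed task on a son of $w$. Scan up to $m-1$ sons in random order, and call on the first positive one. If all of them are negative, treat the remaining son $v$ as follows.

- With probability $2/m$, query $v$, and call on it only if it is positive.
- Otherwise, call on $v$ without querying it.

If a call returns a local minimum, return it. Otherwise all sons of $w$ are now known to be negative, and one query at $w$ completes the task.

If $w$ has exactly one positive son, the expected cost is at most $g(m)+\frac1m\cdot\frac2m+b$. If it has two or more, the expected cost is at most $(m+1)/3+b\le g(m)+b$. If it has none, the expected cost is at most

$$m+\frac2m+\Big(1-\frac2m\Big)b=b+m-\frac2m(b-1)\le b+g(m),$$

where the last step uses the lower bound on $b$. ∎

Put $b_m=h(m)+2\sum_{i=1}^m i^{-2}$. Then $b_1=2$ and $b_m-b_{m-1}\ge m/2$, so $b_m\ge m(m+1)/4+3/2$. Lemma 4.2 gives $U(m)\le b_m$ by induction. Hence $R(n)\le h(n)+\pi^2/3$.

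### 4.3. The Constant Term

By Section 4.1, $U(m-1)\ge m(m-1)/4+3/2$ for all large $m$. Lemma 4.2 then applies with $b=U(m-1)$. It shows that $U(m)-h(m)+2/m$ is eventually nonincreasing. This sequence is bounded below, so $U(m)-h(m)$ converges.

The relaxed task in dimension $m+1$ can also be solved as follows. Scan the sons of $w$ in random order, and run an optimal algorithm for the original task on the first positive one. If there is none, query $w$. Thus

$$U(m+1)\le\max\{m+2,\ (m+2)/2+R(m)\}.$$

For large $m$ the second term is the larger, and therefore

$$U(m+1)-h(m+1)-\frac1{m+1}\ \le\ R(m)-h(m)\ \le\ U(m)-h(m).$$

So $R(m)-h(m)$ converges. Since $\sum_{i\le n}1/i-\ln n$ also converges, Theorem 4.1 follows. ∎

## 5. FINDING LOCAL MINIMA OF DECISION TREES

**THEOREM 5.1.** *Let $n\ge2$ and $1\le s\le n$. For decision trees of size at most $s$ on $n$ variables, finding a local minimum has query complexity $\Theta(s^2+s\log n)$. The upper bound is deterministic. The lower bound holds for randomized algorithms with success probability $2/3$.*

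Together with Theorem 3.1, this gives complexity $\Theta(n^2)$ for every $s\ge n$. By Markov's inequality, the lower bound also applies to the expected cost of algorithms that never err.

### 5.1. Upper Bound

We use the standard binary search for relevant variables; see [7]. Maintain a set $J\subseteq u_0$, initially empty. While $f(J)=0$, binary search along a path from $u_0$ to $J$ for two consecutive points with different values. They differ in a relevant variable outside $J$, which we add to $J$.

There are at most $s$ relevant variables. So after $O(s\log n)$ queries we have $f(J)=1$ and $|J|\le s$. By Lemma 3.2, another $O(s^2)$ queries find a local minimum below $J$.

### 5.2. Lower Bound

A path function checks that all earlier deletions have been made. To save space, our functions check only the last three. This creates shortcuts, which we hide by adding variables that must never be deleted.

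Let $n=6r$, and let $y_1,\dots,y_n$ be an ordering of $[n]$. For a point $x$, let $P(x)=\{j:y_j\notin x\}$. The *depth* of $x$ is $\max P(x)$, or 0 if $P(x)$ is empty. Declare a point $x$ of depth $j$ positive if

$$j\le3r\qquad\text{and}\qquad\{j-3,j-2,j-1\}\cap[n]\subseteq P(x).$$

In particular, $[n]$ is positive.

A decision tree for this function $f$ reads the variables $y_n,y_{n-1},\dots$ until it sees a zero, and accepts if there is none. If the first zero is at a position above $3r$, it rejects. Otherwise it tests at most three more variables. Its size is at most $6r+9r=15r$.

A positive point of depth $j<3r$ stays positive when $y_{j+1}$ is deleted. A positive point of depth $3r$ stays positive when any remaining $y_i$ with $i<3r$ is deleted. Hence the only local minimum is the point with $P(x)=[3r]$.

**LEMMA 5.1.** *For a uniformly random ordering, an algorithm that asks at most $r^2/2-1$ queries finds the local minimum of $f$ with probability $o(1)$ as $r\to\infty$.*

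*Proof.* We may assume the algorithm is deterministic. Extend it so that it queries its output and then queries $[n]$ forever. We simulate it while revealing the ordering gradually, in the manner of lower bounds for chain-like functions in optimization [10].

Let $f_j$ agree with $f$ on points of depth at most $j$ and vanish elsewhere. For $j\le3r$, the function $f_j$ is determined by $y_1,\dots,y_j$. The simulation has one phase for each $i=0,3,\dots,3r-6$. In phase $i$, queries are answered by $f_{i+3}$. The phase ends after $r$ queries, or immediately after a query on which $f_{i+3}$ and $f_i$ differ, whichever comes first.

Condition on $y_1,\dots,y_i$. This fixes the history before phase $i$. It also fixes the list of the next $r$ queries that would be asked under the answers of $f_i$. The queries of the phase form an initial segment of this list.

Fix $x$ on the list and put $m=n-i$. The set $S=P(x)\setminus[i]$ has a fixed size $\ell$, and it is uniformly distributed among the $\ell$-subsets of $\{i+1,\dots,n\}$.

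If $f_{i+3}(x)\ne f_i(x)$, then $1\le\ell\le3$ and $S=\{i+1,\dots,i+\ell\}$. Thus

$$\Pr[f_{i+3}(x)\ne f_i(x)]\le\frac1m\le\frac1{3r}.\tag{6}$$

If $f(x)\ne f_{i+3}(x)$, then $\ell\ge4$, $S\subseteq[3r]$, and the four largest elements of $S$ are consecutive. Such a set is determined by its $\ell-3$ smallest elements, which lie in $\{i+1,\dots,3r-3\}$. We have $3r-3-i\le(m-3)/2$, and $\binom\ell32^{3-\ell}\le3$ for all $\ell\ge4$. Therefore

$$\Pr[f(x)\ne f_{i+3}(x)]\le\frac{\binom{3r-3-i}{\ell-3}}{\binom m\ell}
=\frac{\binom\ell3}{\binom m3}\cdot\frac{\binom{3r-3-i}{\ell-3}}{\binom{m-3}{\ell-3}}
\le\frac3{\binom m3}.\tag{7}$$

By (6), each phase lasts $r$ queries with conditional probability at least $2/3$. The number of such phases therefore stochastically dominates a binomial variable with parameters $r-1$ and $2/3$. With probability $1-o(1)$, at least $r^2/2$ queries are simulated.

By (7) and a union bound over fewer than $r^2$ listed points, all simulated answers agree with $f$ with probability $1-O(1/r)$. In that case the simulation follows the real execution. Moreover, no simulated query is the local minimum, because all the functions $f_{i+3}$ used in the simulation vanish there.

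The output is among the first $r^2/2$ queries, so it is wrong with probability $1-o(1)$. ∎

To prove the lower bound of Theorem 5.1, take $r=\lfloor s/15\rfloor$ and leave the remaining variables irrelevant. Lemma 5.1 gives $\Omega(s^2)$ for large $s$. For bounded $s$, it is enough that at least one query is needed.

Next consider the $\binom ns$ conjunctions of $s$ variables. They have distinct unique local minima, and a deterministic algorithm with $q$ queries is correct on at most $2^q$ of them. Success probability $2/3$ therefore requires $q\ge s\log(n/s)-1$. Since $s\log n\le s\log(n/s)+s^2$, the two bounds together prove the theorem. ∎

## 6. THE BOUND FOR QUANTUM ALGORITHMS

A quantum membership query is the unitary map $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$.

**THEOREM 6.1.** *Finding a local minimum with probability at least $2/3$ has quantum query complexity $\Theta(n^{3/2})$. The lower bound holds for every concept class containing $\mathcal Q_{n,3}$.*

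Level 3 cannot be replaced by level 2, since quantum search of level 2 solves $\mathcal P_n$ with $O(n)$ queries.

*Proof.* The algorithm of [8] finds a marked item among $m$ items in expected $O(\sqrt m)$ queries whenever one exists, without knowing how many are marked. Use it repeatedly to move to a positive son. The expected number of queries before a local minimum is reached is $O(n^{3/2})$, and afterwards the current point never changes. Stop after three times this bound and output the current point. By Markov's inequality, this succeeds with probability at least $2/3$.

For the lower bound we use the spectral adversary theorem [4, 13], in the following form. Let $\Gamma$ be a nonzero, nonnegative, symmetric matrix indexed by the allowed oracles, which vanishes on pairs with the same correct output. For a point $x$, let $\Gamma^x$ be obtained from $\Gamma$ by zeroing the entries whose two oracles agree at $x$. Then every bounded-error quantum algorithm asks $\Omega(\|\Gamma\|/\max_x\|\Gamma^x\|)$ queries, where $\|\cdot\|$ is the spectral norm.

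Let $n\ge8$ and $r=\lceil n/2\rceil$. Index the matrices by the paths from $[n]$ to level 3. A path down to level $m$ has $W_m=m!/6$ continuations to level 3. Put $\Gamma_m[p,p']=1/W_m$ if $p$ and $p'$ agree on levels $n,\dots,m$ and have different last points, and put $\Gamma_m[p,p']=0$ otherwise. Let $\Gamma=\sum_{m=r}^n\Gamma_m$. Every row of $\Gamma_m$ sums to $1-1/\binom m3\ge1/2$, so $\|\Gamma\|\ge n/4$.

Fix a point $x$ of size $s$. The matrix $\Gamma_m^x$ vanishes unless $3\le s<m$. In that case it is block diagonal, with one block for each path down to level $m$. Within a block, at most a fraction $1/\binom ms$ of the paths visit $x$. The block is entrywise at most $1/W_m$ times the adjacency matrix of the complete bipartite graph between the paths that visit $x$ and those that do not. A complete bipartite graph with sides $a$ and $b$ has norm $\sqrt{ab}$, so $\|\Gamma_m^x\|\le\binom ms^{-1/2}$.

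Separating the possible terms $m=s+1$ and $m=s+2$ from the rest, we get

$$\|\Gamma^x\|\le r^{-1/2}+\binom r2^{-1/2}+n\binom r3^{-1/2}=O(n^{-1/2}).$$

The adversary theorem now gives $\Omega(n^{3/2})$. ∎

## APPENDIX A

### A Sharp Threshold for the Success Probability

**THEOREM A.1.** *Fix $0<\varepsilon<1/4$, and let $n$ be sufficiently large.*

1. *Every randomized algorithm that asks at most $(1/4-\varepsilon)n^2$ queries succeeds with probability at most $e^{-\varepsilon^2n/4}$ on some function in $\mathcal Q_n$.*
2. *Some randomized algorithm that asks at most $(1/4+\varepsilon)n^2$ queries succeeds with probability at least $1-e^{-\varepsilon^2n/2}$ on every function.*

We use two inequalities of Hoeffding [12]. If $X$ takes values in an interval of length $a$, then $\mathrm Ee^X\le e^{\mathrm EX+a^2/8}$. A sum of $n$ independent such variables exceeds its mean by $u>0$ with probability at most $e^{-2u^2/(na^2)}$.

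*Proof.* For part 2, use the random-order descent of [5, Section 4]. At a point that has a positive son, the scan costs at most the position of one fixed positive son. The final scan costs at most $n$. The total is thus stochastically dominated by $n+\sum_{m=1}^nY_m$, where the $Y_m$ are independent and uniform on $[m]$. This sum has mean $n^2/4+7n/4$. The tail bound with $a=n$ and $u=\varepsilon n^2/2$ proves the claim.

For part 1, set

$$k=\lceil\varepsilon n\rceil,\qquad\theta=\ln(1+\varepsilon),\qquad z=e^{-\theta/n}.$$

For $k<m\le n$, consider a uniformly random path from $[m]$ to level $k$. Let $\tau$ be the time at which a deterministic query strategy first asks the last point of the path, with $\tau=\infty$ if it never does. Let $G(m)$ be the maximum of $\mathrm Ez^\tau$ over all strategies, and put $G(k)=1$.

Take an optimal strategy that repeats no query and uses only levels $k,\dots,m-1$. Let $x_1,x_2,\dots$ be its queries as long as all answers are 0. If the first positive query is $x_t$, then $\tau=t+\tau_t$, where $\tau_t$ is the time needed by the strategy's continuation from that answer.

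This continuation can be run on every path through $x_t$. Condition only on visiting $x_t$ and on the part of the path above it. The part below $x_t$ is then uniform, and queries that are not proper subsets of $x_t$ have known answers. So the conditional mean of $z^{\tau_t}$ is at most $G(|x_t|)$. Dropping the requirement that $x_1,\dots,x_{t-1}$ be negative, we obtain

$$G(m)\le\sum_tz^t\,G(|x_t|)\Big/\binom m{|x_t|}.$$

At most $m$ of the $x_t$ lie on level $m-1$, and $\sum_{t\ge1}z^t\le n/\theta$. With $\mu_m=\frac1m\sum_{t=1}^mz^t$, this gives

$$G(m)\le\mu_mG(m-1)+\frac n\theta\max_{2\le\ell\le m-k}\frac{G(m-\ell)}{\binom m\ell},\tag{A.1}$$

where an empty maximum is 0.

Let $M_m=\prod_{j=k+1}^m\mu_j$. Since $\mu_j\ge e^{-\theta}$, we have $M_{m-\ell}\le(1+\varepsilon)^\ell M_m$. Also, for $2\le\ell\le m-k$,

$$\binom m\ell\ge\binom{k+\ell}\ell=\prod_{i=1}^\ell\Big(1+\frac ki\Big)\ge\frac{k^2}2(1+\varepsilon)^{\ell-2}.$$

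Hence $M_{m-\ell}/\binom m\ell\le4M_m/(\varepsilon n)^2$. With $C=4/(\theta\varepsilon^2)$, induction in (A.1) yields $G(m)\le(1+C/n)^{m-k}M_m$.

Hoeffding's first inequality gives $\mu_m\le\exp(-\theta(m+1)/(2n)+\theta^2/8)$. Therefore

$$G(n)\le\exp\Big(C-\frac{\theta(n^2-k^2)}{4n}+\frac{\theta^2n}8\Big).$$

Now consider a deterministic algorithm with $q\le(1/4-\varepsilon)n^2$ queries, and let it also query its output. Success implies $\tau\le q+1$. For large $n$ we have $1+k^2/4\le\varepsilon n^2/4$, and in all cases $\varepsilon/2\le\theta\le\varepsilon$. By Markov's inequality, the success probability on a uniformly random member of $\mathcal Q_{n,k}$ is at most

$$z^{-(q+1)}G(n)\le\exp\Big(C-\frac34\theta\varepsilon n+\frac18\theta\varepsilon n\Big)\le e^{-\varepsilon^2n/4}$$

for large $n$. Averaging over the coins of a randomized algorithm completes the proof. ∎
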